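\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\dist}{dist}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}_\omega}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\kL}{\kappa_{\mathrm{Leg}}}
\newcommand{\ks}{\kappa_{\mathrm{stab}}}
\newcommand{\kss}{\kappa_{\mathrm{stab}}^{\mathrm{SSM}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
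\newtheorem*{notation}{Notation}

\title{Training state-space models below the convexity threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Training a continuous-time state-space model (SSM) over parameter paths is an
ensemble optimal control problem. Feng and Lu proved that Bregman mirror descent
converges for this problem once the regularization weight $\tau$ reaches a
constant $\ks$, which makes the objective convex and grows exponentially with the
horizon. We replace convexity of the objective by strong concavity of the
Hamiltonian in the parameter alone. This holds for every $\tau>0$ when the SSM
coefficients are affine in the parameter. Under this condition a minimizer always
exists. For almost every initial state it is unique, there are finitely many
stationary controls, and mirror descent converges geometrically to one of them
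from every initialization. The result allows infinite ensembles, general convex
constraints, and data that are only twice differentiable. For SSMs we determine
two explicit thresholds $\kL\le\kappa_\star$. The generic result holds above
$\kL$. Above $\kappa_\star$, which is smaller than $\ks$, the iterates converge
geometrically to the global minimizer for every initial state. Both thresholds
are optimal in terms of the structural bounds of the model, and both are bounded
uniformly in the horizon for dissipative SSMs.
\end{abstract}

\maketitle

\section{Introduction}

A state-space model (SSM) processes a sequence by feeding it to a linear
differential or difference equation and reading the output off the hidden state.
Architectures of this kind, such as S4 \cite{S4} and Mamba \cite{Mamba}, are
widely used for long sequences. Their training problem is nonconvex, because the
trainable state matrix multiplies the hidden state.

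Feng and Lu \cite{FL} treat the continuous-time version of this problem as one of
ensemble control. Every input $\omega$ drives a trajectory
\[
\dot x(t,\omega)=b(t,x(t,\omega),u(t),\omega),\qquad x(0,\omega)=x_0(\omega),
\]
and one parameter path $u$ is chosen to minimize the average loss plus $\tau$
times a strongly convex penalty. Their main result \cite[Theorems 4.3 and
5.1]{FL} concerns Bregman mirror descent and an explicit constant $\ks$. If
$\tau=\ks$, a minimizer exists and the objective gap is $O(1/k)$. If $\tau>\ks$,
the minimizer is unique and the iterates converge to it geometrically.

This restriction on $\tau$ is severe. It asks the penalty to convexify the whole
problem. For an SSM with horizon $T$ and state matrix bounded by $M_A$, the
constant $\ks$ is in general of order $T^6e^{6M_AT}$, even when the dynamics are
stable. For smaller $\tau$, the analysis in \cite{FL} shows that the objective
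decreases and that the increments tend to zero. It gives neither existence of a
minimizer nor convergence of the iterates.

\medskip

The purpose of this paper is to treat the range $\tau<\ks$. We assume only a
Legendre condition: along admissible trajectories, the Hamiltonian is strongly
concave in the parameter. This condition does not involve the coupling between
state and parameter. In particular it holds for \emph{every} $\tau>0$ in the S4
model of \cite{FL}.

We make three contributions. First, for the general ensemble problem we prove
that, for almost every initial state $x_0$, all stationary controls satisfy a
linear error bound (Theorem~\ref{thm:error-bound}). No convexity, analyticity,
controllability or rank condition is needed. Second, we deduce that for almost
every $x_0$ the stationary set is finite and mirror descent converges
geometrically from every initialization (Theorem~\ref{thm:main}). The minimizer
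is unique, and at most $O(\log(1/\varepsilon))$ iterates lie farther than
$\varepsilon$ from the stationary set, uniformly in the initialization. Third,
for SSMs we find the exact threshold $\kL$ for these conclusions, and the exact
threshold $\kappa_\star$ that should replace $\ks$ in the theorem of Feng and Lu
(Theorem~\ref{thm:ssm} and Proposition~\ref{prop:sharp}).
Table~\ref{tab:regimes} summarizes the SSM results.

\begin{table}[ht]
\centering
\caption{Projected gradient descent for SSMs. One has
$\kL\le\kappa_\star<\kss$ in all nontrivial cases, and $\kL=0$ for coefficients
affine in the parameter.}
\label{tab:regimes}
\begin{tabular}{@{}llp{9.2cm}@{}}
\toprule
\textbf{Weight} & \textbf{Initial state} & \textbf{Conclusion}\\
\midrule
$\tau>\kappa_\star$ & every & geometric convergence to the unique minimizer\\
$\tau=\kappa_\star$ & every & objective gap $O(1/k)$\\
$\tau>\kL$ & almost every & unique minimizer; geometric convergence to one of
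finitely many stationary controls\\
$\tau<\kL$ & an open set & there need not be a unique minimizer\\
\bottomrule
\end{tabular}
\end{table}

The generic theorem has two qualifications: a null set of initial states is
excluded, and the limit need not be the global minimizer. Neither can be removed
(Proposition~\ref{prop:caveats}). A safeguarded iteration does reach the global
minimizer, with the same asymptotic rate but with no bound on the initial search
time (Corollary~\ref{cor:safeguard}). As in \cite{FL}, all convergence statements
concern parameter paths and not tied parameters.

Sections~\ref{sec:form} and~\ref{sec:adjoint} set up the problem and the
algorithm. Section~\ref{sec:convergence} shows that a nearly stationary control
is stably determined by its terminal state, derives the error bound from this
fact, and proves the rates. Section~\ref{sec:ssm} computes the SSM thresholds and
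proves their optimality. Two routine arguments are left to the appendices.

\subsection*{Related Work}

Rates for mirror descent in control usually come from relative smoothness and
relative convexity \cite{BBT,LFN}. Convexity is supplied by a condition on the
Hamiltonian jointly in state and control \cite{KSSZ,FL2}, or by strong
regularization \cite{FL}. Reisinger, Stockinger and Zhang \cite{RSZ} prove linear
convergence of a policy gradient method under conditions such as a short horizon,
strong regularization or strong dissipativity. Frikha and Haouas \cite{FH} bound
the curvature of mean-field problems through an exact performance-difference
identity, and find a sharp convexity threshold in a binary-action example. Our
Proposition~\ref{prop:curvature} starts from an identity of the same classical
type.

Without convexity, Scagliotti \cite{Sca} proves convergence of a gradient flow
for unconstrained systems that are linear in the control, using analyticity and a
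{\L}ojasiewicz--Simon inequality. Existence of minimizers for control-affine
ensembles is shown in \cite{Sca2}. The work closest to our generic theorem is
that of Daudin and Delarue \cite{DD} on entropic mean-field neural ODEs. Under a
discriminating property of the vector field, they obtain a unique stable
minimizer and a local Polyak--{\L}ojasiewicz inequality for an open dense set of
initial data, at any positive regularization. Their result describes a
neighborhood of the global minimizer. Ours, in a different model, covers all
stationary controls and hence all initializations. The error bound we prove is a
form of strong metric subregularity, a property that in optimal control is
usually derived from sufficient optimality conditions \cite{JOV}. Generic
regularity of this kind is known for finite-dimensional semialgebraic problems
\cite{DIL}.

Several ideas in the proofs are borrowed. Parametrizing extremals by their
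terminal point, applying Sard's theorem, and deducing uniqueness from
differentiability of the value function are standard in finite-dimensional
control; see \cite{CS,BN,BMN}. The reduction to finite dimensions is modeled on
Smale \cite{Smale}, and the passage from an error bound to a linear rate follows
Luo and Tseng \cite{LT}. The difficulty here is that the ensemble makes the state
space infinite-dimensional, while the constraint makes the optimality system only
Lipschitz. The Sard--Smale theorem therefore does not apply. In its place we use
a finite-dimensional Lipschitz map, built by a penalized form of McShane's
extension formula \cite{McS}, that describes exact and approximate stationary
controls at once.

\begin{notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\op}$ for operator norms
of linear and multilinear maps, and $\|\cdot\|_\infty$ for the supremum norm. The
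subscript $L^2$ refers to functions of $t\in[0,T]$. Given a probability space
$(\Omega,\Sigma,\mu)$ with expectation $\E$, the norm and inner product of
$L^2(\Omega;\R^n)$ are $\|\cdot\|_\Omega$ and $\langle\cdot,\cdot\rangle_\Omega$.
\end{notation}

\section{The Training Problem and Its Initial States}\label{sec:form}

We recall the SSM problem and the general ensemble problem of \cite{FL}, and then
specify what is meant by almost every initial state. Throughout, $U\subset\R^m$
is compact and convex with nonempty interior. The admissible controls form the
bounded closed convex set
\[
\U:=\{u\in L^2(0,T;\R^m):u(t)\in U\text{ for a.e. }t\},
\]
equipped with the $L^2$ distance. Initial states $x_0:\Omega\to\R^n$ are bounded
and measurable.

\subsection{Continuous-time SSMs}

The hidden state and the objective of an SSM are
\begin{gather}
\dot x^u(t,\omega)=A(t,\omega;u(t))\,x^u(t,\omega)+B(t,\omega;u(t)),
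\qquad x^u(0,\omega)=x_0(\omega),\label{eq:ssm}\\
J^\tau[u]=\int_0^T\E|Cx^u(t,\omega)-\mathcal F[\omega](t)|^2\,\dd t
+\frac\tau2\|u\|_{L^2}^2,\label{eq:ssm-cost}
\end{gather}
where $C\in\R^{d'\times n}$ is a fixed readout and $\mathcal F$ is the target
map.

\begin{assumption}[SSM data]\label{ass:ssm}
The set $\Omega\subset C([0,T];\R^d)$ is compact, $\mu$ is a Borel probability
measure on it, and $\mathcal F:\Omega\to C([0,T];\R^{d'})$ is continuous. The
coefficients $A$ and $B$ are jointly continuous and are $C^2$ in $\theta$ on a
fixed neighborhood of $U$. Their first two $\theta$-derivatives are bounded on
$[0,T]\times\Omega\times U$.
\end{assumption}

Two examples from \cite[Section 2.2]{FL} should be kept in mind. The S4 model is
$\dot x=\mathbb Ax+\mathbb B\omega(t)$ with structured matrices
$\theta=(\mathbb A,\mathbb B)$, so its coefficients are affine in $\theta$. The
selective model has channels
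\[
\dot x_i=\operatorname{softplus}(q_i\cdot\omega(t)+r_i)
\bigl(A_ix_i+(\mathbb B\omega(t))\,\omega_i(t)\bigr).
\]
Its coefficients are affine in $(A_i,\mathbb B)$ and nonlinear in the gate
parameters $(q_i,r_i)$.

\subsection{The general ensemble problem}

On an arbitrary probability space $(\Omega,\Sigma,\mu)$, consider
\begin{gather}
\dot x(t,\omega)=b(t,x(t,\omega),u(t),\omega),\qquad x(0,\omega)=x_0(\omega),
\label{eq:state}\\
J^\tau[u]=\int_0^T\E f(t,x(t,\omega),u(t),\omega)\,\dd t
+\E g(x(T,\omega),\omega)+\tau\int_0^Th(u(t))\,\dd t,\label{eq:cost}
\end{gather}
with $\tau\ge0$. For bounded measurable $\xi,\pi:\Omega\to\R^n$, the Hamiltonian
is
\[
H_t^\tau(\xi,\pi,\theta):=\E\bigl[\pi(\omega)\cdot b(t,\xi(\omega),\theta,\omega)
-f(t,\xi(\omega),\theta,\omega)\bigr]-\tau h(\theta).
\]
We write
$D_h(\vartheta\mid\theta):=h(\vartheta)-h(\theta)-\nabla h(\theta)\cdot(\vartheta-\theta)$
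and $\mathcal D_h[v\mid u]:=\int_0^TD_h(v(t)\mid u(t))\,\dd t$. The following
hypotheses are those of \cite[Assumptions 2.2 and 3.1]{FL}.

\begin{assumption}[Regularity]\label{ass:general}
The data satisfy the following conditions.
\begin{enumerate}
\item The maps $b,f,g$ are measurable in $(t,\omega)$. They are $C^2$ in
$(x,\theta)$ for $x\in\R^n$ and $\theta$ in a fixed neighborhood of $U$.
\item One has $|b|\le M_b(1+|x|)$ for $\theta\in U$. For each $R$, the maps
$b,f,g$ and their first two derivatives in $(x,\theta)$ are bounded on
$\{|x|\le R\}\times U$, uniformly in $(t,\omega)$.
\item The function $h$ is $C^2$ near $U$, and
$D_h(\vartheta\mid\theta)\ge\frac{\sigma_h}2|\vartheta-\theta|^2$ on $U$ for some
$\sigma_h>0$.
\end{enumerate}
\end{assumption}

An SSM satisfying Assumption~\ref{ass:ssm} is the special case $b=Ax+B$,
$f=|Cx-\mathcal F[\omega](t)|^2$, $g=0$ and $h=\frac12|\theta|^2$.

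\subsection{Generic initial states}

There is no Lebesgue measure on an infinite-dimensional space of initial states,
so we perturb a given $\bar x_0$ by a random series.

\begin{assumption}[Family of initial states]\label{ass:family}
The functions $e_j:\Omega\to\R^n$, indexed by $\mathcal I=\{1,\dots,j_0\}$ or
$\mathcal I=\mathbb N$, are measurable and satisfy
$\sum_j\|e_j\|_\infty<\infty$. They are linearly independent in
$L^2(\Omega;\R^n)$, and their span is dense in that space.
\end{assumption}

Let $Z:=[-1,1]^{\mathcal I}$ carry the product topology, which is compact and
metrizable. Let $\PP$ be the completed product of the uniform distributions, and
set
\[
x_0^z:=\bar x_0+\sum_{j\in\mathcal I}z_je_j,\qquad z\in Z.
\]
The map $z\mapsto x_0^z$ is continuous for the supremum norm. We denote by
$J_z^\tau$ the objective \eqref{eq:cost} with initial state $x_0^z$.

\begin{remark}
Such a family exists whenever $L^2(\Omega;\R^n)$ is separable, and
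$\sum_j\|e_j\|_\infty$ can be made arbitrarily small. Under
Assumption~\ref{ass:ssm} the $e_j$ can be taken continuous. If $\mu$ is the
empirical measure of $\ell$ distinct inputs, then $x_0^z$ is uniform on a
parallelepiped in $\R^{n\ell}$, and ``almost every'' has its Lebesgue meaning.
\end{remark}

\section{Adjoint Sensitivity and Stationarity}\label{sec:adjoint}

This section collects the first-order theory and introduces the residual by which
we measure stationarity. Assumptions~\ref{ass:general} and~\ref{ass:family} are
in force. The letter $K$ denotes positive constants that may change from line to
line. They may depend on the data, on $\tau$, on the family $(x_0^z)$, and on the
numbers $\sigma$ and $L$ introduced below. They do not depend on $z$, on the
controls, or on the stepsize.

\subsection{The state-adjoint system}

For $(u,z)\in\U\times Z$, let $x^{u,z}$ solve \eqref{eq:state} with initial state
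$x_0^z$. Let $p^{u,z}$ solve
\begin{equation}\label{eq:adjoint}
\dot p=-D_xb(t,x^{u,z},u,\omega)^\top p+\nabla_xf(t,x^{u,z},u,\omega),
\qquad p(T,\omega)=-\nabla_xg(x^{u,z}(T,\omega),\omega),
\end{equation}
and put
\[
Q_z[u](t):=\nabla_\theta H_t^\tau\bigl(x^{u,z}(t),p^{u,z}(t),u(t)\bigr),
\qquad
\nabla_\theta H_t^\tau=\E[D_\theta b^\top\pi-\nabla_\theta f]-\tau\nabla h.
\]

\begin{lemma}[{\cite[Lemmas 3.1, 3.4, 4.2 and Theorem 4.1]{FL}}]\label{lem:FL}
The state and adjoint exist, are unique and jointly measurable, and are bounded
by constants $M_X$ and $M_P$ independent of $(u,z,t,\omega)$. For
$\xi,\tilde\xi$ bounded by $M_X$, $\pi,\tilde\pi$ bounded by $M_P$, and
$\theta,\tilde\theta\in U$,
\begin{equation}\label{eq:H-lip}
|\nabla_\theta H_t^\tau(\xi,\pi,\theta)
-\nabla_\theta H_t^\tau(\tilde\xi,\tilde\pi,\tilde\theta)|
\le K\bigl(\|\xi-\tilde\xi\|_\Omega+\|\pi-\tilde\pi\|_\Omega
+|\theta-\tilde\theta|\bigr).
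\end{equation}
For $u,v\in\U$, the derivative of $J_z^\tau$ at $u$ in the direction $v-u$ is
$-\langle Q_z[u],v-u\rangle_{L^2}$. The remainder
\[
\mathcal R_z[v\mid u]:=J_z^\tau[v]-J_z^\tau[u]+\langle Q_z[u],v-u\rangle_{L^2}
\]
lies between $(\tau-\ks)\mathcal D_h[v\mid u]$ and
$(\tau+\ks)\mathcal D_h[v\mid u]$ for a constant $\ks$. In particular,
\begin{equation}\label{eq:taylor}
|\mathcal R_z[v\mid u]|\le K\|v-u\|_{L^2}^2.
\end{equation}
\end{lemma}

The constants are uniform in $z$ because those of \cite{FL} involve the initial
state only through a bound on its supremum norm. When two pairs $(u,z)$ and
$(\tilde u,\tilde z)$ are compared, $\delta$ denotes the value of a quantity at
the second pair minus its value at the first.

\begin{lemma}[Dependence on the initial state]\label{lem:stability}
For any two pairs and all $(t,\omega)$,
\begin{align}
|\delta x(t,\omega)|+|\delta p(t,\omega)|
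&\le K\bigl(|\delta x_0(\omega)|+\|\delta u\|_{L^2}\bigr),\label{eq:stab}\\
|\delta J^\tau|+\|\delta Q\|_{L^2}
&\le K\bigl(\|\delta x_0\|_\Omega+\|\delta u\|_{L^2}\bigr).\label{eq:stab-JQ}
\end{align}
Moreover, $\partial_{z_j}J_z^\tau[u]=-\langle p^{u,z}(0),e_j\rangle_\Omega$
whenever $|z_j|<1$.
\end{lemma}

\begin{proof}
This is proved in Appendix~\ref{app:stability}.
\end{proof}

\begin{lemma}[Compactness of terminal states]\label{lem:terminal}
The set $\{x^{u,z}(T):(u,z)\in\U\times Z\}$ is relatively compact in
$L^2(\Omega;\R^n)$.
\end{lemma}

\begin{proof}
This is proved in Appendix~\ref{app:terminal}.
\end{proof}

\subsection{Residuals and the Legendre condition}

\begin{definition}[Residual]\label{def:residual}
A function $r\in L^2(0,T;\R^m)$ is a residual for $(u,z)$ if
\begin{equation}\label{eq:residual}
\langle Q_z[u]-r,v-u\rangle_{L^2}\le0\qquad\text{for all }v\in\U.
\end{equation}
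Let $\rho(u,z)$ be the least $L^2$ norm of a residual. The pair $(u,z)$ is
stationary if $\rho(u,z)=0$, and we set
$\mathcal S_z:=\{u\in\U:\rho(u,z)=0\}$.
\end{definition}

The residuals form a closed convex set containing $Q_z[u]$, so the least norm is
finite and attained. Every minimizer of $J_z^\tau$ lies in $\mathcal S_z$. The
function $\rho$ is lower semicontinuous on $\U\times Z$. Indeed, along a
convergent sequence of pairs $Q$ converges strongly by \eqref{eq:stab-JQ}, so any
weak limit of residuals is a residual for the limit pair. Finally, testing
\eqref{eq:residual} with $u+\mathbf 1_E(v-u)$ for measurable $E\subset[0,T]$
shows that, for each $v\in\U$,
\begin{equation}\label{eq:residual-pointwise}
\bigl(Q_z[u](t)-r(t)\bigr)\cdot\bigl(v(t)-u(t)\bigr)\le0
\qquad\text{for a.e. }t.
\end{equation}

The next hypothesis takes the place of the condition $\tau\ge\ks$.

\begin{assumption}[Legendre condition]\label{ass:legendre}
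There is $\sigma>0$ such that, for all $(u,z)\in\U\times Z$ and $t\in[0,T]$, the
function $\theta\mapsto H_t^\tau(x^{u,z}(t),p^{u,z}(t),\theta)$ is
$\sigma$-strongly concave on $U$.
\end{assumption}

\begin{remark}
Assumption~\ref{ass:legendre} holds if
\[
\tau>\sigma_h^{-1}\bigl(M_P\sup\|D_\theta^2b\|_{\op}
+\sup\|D_\theta^2f\|_{\op}\bigr),
\]
where the suprema are over $|x|\le M_X$, $\theta\in U$ and all $(t,\omega)$. The
right-hand side is at most $\ks$, by the definition of that constant in
\cite[Section 4.2]{FL}. It vanishes when $b$ and $f$ are affine in $\theta$.
Under Assumption~\ref{ass:legendre}, \eqref{eq:residual-pointwise} shows that the
stationary controls are exactly those satisfying Pontryagin's maximum condition.
\end{remark}

\subsection{The mirror step}

Fix $L>0$ such that $\mathcal R_z[v\mid u]\le L\,\mathcal D_h[v\mid u]$ for all
$u,v,z$. Any positive $L\ge\tau+\ks$ will do. For $\lambda\ge L$, the mirror step
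from $u$ is
\begin{equation}\label{eq:mirror}
u^+(t):=\argmax_{\theta\in U}
\bigl\{Q_z[u](t)\cdot(\theta-u(t))-\lambda D_h(\theta\mid u(t))\bigr\}.
\end{equation}
It defines an element of $\U$ by \cite[Lemma 3.5]{FL}. Mirror descent is the
iteration $u^{(k+1)}=(u^{(k)})^+$, exactly as in \cite[Algorithm 1]{FL}.

\begin{lemma}[Dissipation controls the residual]\label{lem:descent}
For all $(u,z)\in\U\times Z$ and $\lambda\ge L$,
\begin{align}
\tfrac12\lambda\sigma_h\|u^+-u\|_{L^2}^2&\le J_z^\tau[u]-J_z^\tau[u^+],
\label{eq:descent}\\
\rho(u^+,z)^2&\le K\lambda\bigl(J_z^\tau[u]-J_z^\tau[u^+]\bigr).
\label{eq:descent-rho}
\end{align}
\end{lemma}

\begin{proof}
Optimality in \eqref{eq:mirror} gives
\begin{equation}\label{eq:mirror-VI}
\bigl\langle Q_z[u]-\lambda(\nabla h(u^+)-\nabla h(u)),\,v-u^+\bigr\rangle_{L^2}
\le0,\qquad v\in\U.
\end{equation}
With $v=u$ this reads
$\langle Q_z[u],u^+-u\rangle_{L^2}\ge
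\lambda\mathcal D_h[u^+\mid u]+\lambda\mathcal D_h[u\mid u^+]$.
Since $\lambda\ge L$, we get
$J_z^\tau[u]-J_z^\tau[u^+]\ge\lambda\mathcal D_h[u\mid u^+]$, and
\eqref{eq:descent} follows. By \eqref{eq:mirror-VI}, the function
\[
r:=Q_z[u^+]-Q_z[u]+\lambda\bigl(\nabla h(u^+)-\nabla h(u)\bigr)
\]
is a residual for $(u^+,z)$. By \eqref{eq:stab-JQ} and $\lambda\ge L$, its norm
is at most $K\lambda\|u^+-u\|_{L^2}$. Together with \eqref{eq:descent} this gives
\eqref{eq:descent-rho}.
\end{proof}

\section{Convergence Analysis without Convexity}\label{sec:convergence}

Assumptions~\ref{ass:general}, \ref{ass:family} and~\ref{ass:legendre} hold
throughout this section. We first show that a nearly stationary pair is
determined by its terminal state, and locally by finitely many linear functionals
of that state. The area formula then gives an error bound for almost every $z$,
from which the rates follow. For two pairs we abbreviate $\rho=\rho(u,z)$ and
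$\tilde\rho=\rho(\tilde u,\tilde z)$.

\subsection{Stability of nearly stationary pairs}

\begin{lemma}[Recovery from one time slice]\label{lem:recovery}
For any two pairs and any $t_0\in[0,T]$,
\begin{equation}\label{eq:recovery}
\|\delta u\|_{L^2}+\|\delta x_0\|_\Omega
\le K\bigl(\|\delta x(t_0)\|_\Omega+\|\delta p(t_0)\|_\Omega
+\rho+\tilde\rho\bigr).
\end{equation}
In particular,
\begin{equation}\label{eq:recovery-T}
\|\delta u\|_{L^2}+\|\delta x_0\|_\Omega
\le K\bigl(\|\delta x(T)\|_\Omega+\rho+\tilde\rho\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $r,\tilde r$ be residuals of least norm, and write $Q=Q_z[u]$ and
$\tilde Q=Q_{\tilde z}[\tilde u]$. Set
\[
E(t):=\|\delta x(t)\|_\Omega+\|\delta p(t)\|_\Omega,\qquad
Q^\sharp(t):=\nabla_\theta H_t^\tau\bigl(x^{u,z}(t),p^{u,z}(t),\tilde u(t)\bigr).
\]
Applying \eqref{eq:residual-pointwise} to both pairs gives
$(Q-r)\cdot\delta u\le0\le(\tilde Q-\tilde r)\cdot\delta u$ almost everywhere.
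Hence, by Assumption~\ref{ass:legendre} and \eqref{eq:H-lip},
\[
\sigma|\delta u|^2\le(Q-Q^\sharp)\cdot\delta u
=(Q-\tilde Q)\cdot\delta u+(\tilde Q-Q^\sharp)\cdot\delta u
\le\bigl(|r|+|\tilde r|+KE\bigr)|\delta u|.
\]
Thus
\begin{equation}\label{eq:du-pointwise}
|\delta u(t)|\le K\bigl(E(t)+|r(t)|+|\tilde r(t)|\bigr)\qquad\text{for a.e. }t.
\end{equation}
The right-hand sides of \eqref{eq:state} and \eqref{eq:adjoint} are uniformly
Lipschitz in $(x,p,\theta)$ on the region given by Lemma~\ref{lem:FL}. For $s<t$,
Minkowski's inequality and \eqref{eq:du-pointwise} therefore yield
\[
|E(t)-E(s)|\le K\int_s^t\bigl(E+|\delta u|\bigr)
\le K\int_s^t\bigl(E+|r|+|\tilde r|\bigr).
\]
Gronwall's inequality, applied forward and backward from $t_0$, gives
$\sup_tE(t)\le K(E(t_0)+\rho+\tilde\rho)$. Now \eqref{eq:recovery} follows from
\eqref{eq:du-pointwise} and $\|\delta x_0\|_\Omega\le E(0)$. For
\eqref{eq:recovery-T}, note that the terminal condition in \eqref{eq:adjoint}
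gives $\|\delta p(T)\|_\Omega\le K\|\delta x(T)\|_\Omega$.
\end{proof}

\begin{lemma}[Compactness]\label{lem:PS}
Every sequence $(u_k,z_k)$ with $\rho(u_k,z_k)\to0$ has a subsequence that
converges in $\U\times Z$ to a stationary pair. In particular, the set of
stationary pairs is compact.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:terminal}, we may pass to a subsequence along which $z_k$ and
$x^{u_k,z_k}(T)$ converge. Then $(u_k)$ is Cauchy by \eqref{eq:recovery-T}. The
limit pair is stationary because $\rho$ is lower semicontinuous.
\end{proof}

\begin{proposition}[Existence and generic uniqueness]\label{prop:existence}
The objective $J_z^\tau$ has a minimizer for every $z\in Z$. For $\PP$-almost
every $z$ it has only one.
\end{proposition}

\begin{proof}
Let $(u_k)$ be a minimizing sequence. By Lemma~\ref{lem:descent}, $(u_k^+)$ is
also minimizing and $\rho(u_k^+,z)\to0$. Lemma~\ref{lem:PS} provides a convergent
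subsequence, whose limit is a minimizer by continuity.

By \eqref{eq:stab-JQ}, the value $\mathcal V(z):=\min_\U J_z^\tau$ is continuous
on $Z$ and Lipschitz in each coordinate. The set where
$\partial_{z_j}\mathcal V$ does not exist is Borel, and its sections in the $j$th
coordinate are null. By Fubini's theorem, almost every $z$ satisfies $|z_j|<1$
and admits $\partial_{z_j}\mathcal V(z)$ for all $j$. Fix such a $z$ and a
minimizer $u$. The function $z'\mapsto J_{z'}^\tau[u]-\mathcal V(z')$ is
nonnegative and vanishes at $z$. Lemma~\ref{lem:stability} therefore gives
\[
\langle p^{u,z}(0),e_j\rangle_\Omega=-\partial_{z_j}\mathcal V(z),
\qquad j\in\mathcal I.
\]
Since the $e_j$ have dense span, all minimizers have the same initial adjoint in
$L^2(\Omega;\R^n)$. They also have the same initial state and are stationary. By
\eqref{eq:recovery} with $t_0=0$, they coincide.
\end{proof}

\subsection{Finite-dimensional reduction and a generic error bound}

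For $N\in\mathcal I$ we split $z=(z_{\le N},z_{>N})$. The point of the next lemma
is that the number of observed quantities equals the number of coordinates of $z$
that are allowed to vary.

\begin{lemma}[Local reduction]\label{lem:reduction}
Each $(\bar u,\bar z)\in\U\times Z$ has an open neighborhood $\mathcal N$ for
which there are $N\in\mathcal I$, $\Lambda>0$ and a bounded continuous map
$W:\mathcal N\to\R^N$ with the following property. Any two pairs in $\mathcal N$
with $z_{>N}=\tilde z_{>N}$ satisfy
\begin{equation}\label{eq:reduction}
\|\delta u\|_{L^2}+|\delta z_{\le N}|
\le\Lambda\bigl(|\delta W|+\rho+\tilde\rho\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar x=x^{\bar u,\bar z}$, and let $\bar b_x,\bar b_\theta$ be the
derivatives of $b$ along $(\bar x,\bar u)$. Let $\Phi(t,\omega)$ solve
$\dot\Phi=\bar b_x\Phi$ with $\Phi(0,\omega)=I$. Both $\Phi$ and $\Phi^{-1}$ are
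jointly measurable and uniformly bounded. Define
\[
Y(u,z)(\omega):=\Phi(T,\omega)^{-1}x^{u,z}(T,\omega),\qquad
(\Gamma v)(\omega):=\int_0^T\Phi(t,\omega)^{-1}\bar b_\theta(t,\omega)v(t)\,\dd t.
\]
The operator $\Gamma:L^2(0,T;\R^m)\to L^2(\Omega;\R^n)$ has a bounded kernel, so
it is compact. For $\eta>0$ let
\[
\mathcal N:=\{(u,z):\|u-\bar u\|_{L^2}<\eta,\
\|x_0^z-x_0^{\bar z}\|_\infty<\eta\}.
\]

Take two pairs in $\mathcal N$, with states $x$ and $\tilde x$, and put
$\Delta:=\|\delta u\|_{L^2}+\|\delta x_0\|_\Omega$. Since the second derivatives
of $b$ are bounded,
$\frac{\dd}{\dd t}\delta x=\bar b_x\delta x+\bar b_\theta\delta u+R$ with
\[
|R|\le K\bigl(|x-\bar x|+|\tilde x-\bar x|+|u-\bar u|+|\tilde u-\bar u|\bigr)
\bigl(|\delta x|+|\delta u|\bigr).
\]
By \eqref{eq:stab} and the Cauchy--Schwarz inequality in time,
\[
\int_0^T|R(t,\omega)|\,\dd t
\le K\eta\bigl(|\delta x_0(\omega)|+\|\delta u\|_{L^2}\bigr).
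\]
Variation of constants then gives
\begin{equation}\label{eq:linearization}
\|\delta Y-\delta x_0-\Gamma\delta u\|_\Omega\le K\eta\Delta.
\end{equation}

Let $\Pi_N$ be the orthogonal projection onto the span of $e_1,\dots,e_N$. If
$z_{>N}=\tilde z_{>N}$, then $(I-\Pi_N)\delta x_0=0$. Combining
\eqref{eq:recovery-T} with \eqref{eq:linearization}, we obtain
\[
\Delta\le K\bigl(\|\delta Y\|_\Omega+\rho+\tilde\rho\bigr)
\le K\bigl(\|\Pi_N\delta Y\|_\Omega+\rho+\tilde\rho\bigr)
+K\bigl(\|(I-\Pi_N)\Gamma\|_{\op}+\eta\bigr)\Delta,
\]
where $K$ depends on neither $N$ nor $\eta$. Since $\Gamma$ is compact and the
$e_j$ have dense span, $\|(I-\Pi_N)\Gamma\|_{\op}$ can be made arbitrarily small.
Choose $N$ and $\eta$ so that the last term is at most $\Delta/2$, and absorb it.
Let $W$ be the coordinate vector of $\Pi_NY$ in an orthonormal basis of the range
of $\Pi_N$. It is bounded and continuous by Lemmas~\ref{lem:FL}
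and~\ref{lem:stability}. Finally, linear independence of $e_1,\dots,e_N$ bounds
$|\delta z_{\le N}|$ by a multiple of $\|\delta x_0\|_\Omega$. This proves
\eqref{eq:reduction}.
\end{proof}

\begin{definition}[Condition number]\label{def:M}
For $z\in Z$, let $M(z)$ be the least positive integer $s$ such that every
$u^*\in\mathcal S_z$ has a neighborhood in $\U$ on which
\begin{equation}\label{eq:error-bound}
\|u-u^*\|_{L^2}\le s\,\rho(u,z).
\end{equation}
If there is no such integer, set $M(z):=\infty$.
\end{definition}

We use two standard facts. A Lipschitz map $\phi:\R^N\to\R^N$ is differentiable
almost everywhere, and $\operatorname{Leb}(\phi(E))\le\int_E|\det D\phi|$ for
measurable $E$ \cite[Chapter 3]{EG}. The projection of a Borel subset of a
product of Polish spaces is measurable for every completed Borel probability
measure \cite[Theorem 21.10]{Kechris}.

\begin{theorem}[Generic error bound]\label{thm:error-bound}
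Suppose Assumptions~\ref{ass:general}, \ref{ass:family} and~\ref{ass:legendre}
hold. There is a constant $K_0$ such that
\[
\PP(M>s)\le\frac{K_0}s,\qquad s=1,2,\dots
\]
In particular, $M(z)<\infty$ for almost every $z$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:PS}, finitely many neighborhoods from
Lemma~\ref{lem:reduction} cover all stationary pairs. Fix one of them, with its
data $(\mathcal N,N,\Lambda,W)$. Let $\mathcal B_s$ be the set of $z$ for which
there are $u^*$ and a sequence $(u_l)$ in $\U$ with
\[
(u^*,z)\in\mathcal N,\qquad\rho(u^*,z)=0,\qquad u_l\to u^*,\qquad
\|u_l-u^*\|_{L^2}>s\,\rho(u_l,z)\ \text{ for all }l.
\]
These conditions define a Borel subset of $Z\times\U\times\U^{\mathbb N}$, so
$\mathcal B_s$ is $\PP$-measurable. The event $\{M>s\}$ is the union of the sets
$\mathcal B_s$ over the finite cover. It therefore suffices to bound
$s\,\PP(\mathcal B_s)$ for $s\ge2\Lambda$. By Fubini's theorem we may do so with
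$z_{>N}$ fixed, provided the bound does not depend on $z_{>N}$. Let
$\mathcal N'$ consist of the pairs in $\mathcal N$ with the given $z_{>N}$. We
may assume that it is nonempty.

\emph{Step 1: a Lipschitz map.} For $w\in\R^N$ and $1\le i\le N$, define
\[
\phi_i(w):=\inf_{(u,z)\in\mathcal N'}
\bigl\{z_i+\Lambda|w-W(u,z)|+\Lambda\rho(u,z)\bigr\}.
\]
Each $\phi_i$ is finite and $\Lambda$-Lipschitz. Hence
$\phi=(\phi_1,\dots,\phi_N)$ is Lipschitz with constant
$\Lambda_1:=\sqrt N\Lambda$. Let $(\tilde u,\tilde z)\in\mathcal N'$ and
$w=W(\tilde u,\tilde z)$. Using this pair in the infimum gives
$\phi_i(w)\le\tilde z_i+\Lambda\tilde\rho$. By \eqref{eq:reduction}, every term
in the infimum is at least $\tilde z_i-\Lambda\tilde\rho$. Therefore
\begin{equation}\label{eq:phi}
\bigl|\phi(W(u,z))-z_{\le N}\bigr|\le\Lambda_1\rho(u,z)
\qquad\text{for all }(u,z)\in\mathcal N'.
\end{equation}

\emph{Step 2: its nearly critical values.} Let $\mathbb D\subset\R^N$ be a ball
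containing $W(\mathcal N)$, and put $\varepsilon:=2\Lambda\Lambda_1/s$. Let $E$
be the set of $w\in\mathbb D$ at which either $\phi$ is not differentiable or the
least singular value of $D\phi(w)$ is at most $\varepsilon$. Almost everywhere on
$E$ we have $|\det D\phi|\le\varepsilon\Lambda_1^{N-1}$. Thus
\begin{equation}\label{eq:area}
\operatorname{Leb}(\phi(E))
\le\frac{2\Lambda\Lambda_1^N\operatorname{Leb}(\mathbb D)}s.
\end{equation}

\emph{Step 3: the error bound at all other values.} Suppose that
$(u^*,z)\in\mathcal N'$ is stationary and $z_{\le N}\notin\phi(E)$. By
\eqref{eq:phi}, the point $w^*:=W(u^*,z)$ satisfies $\phi(w^*)=z_{\le N}$, so
$w^*\notin E$. Consequently $\phi$ is differentiable at $w^*$, and the least
singular value of $D\phi(w^*)$ exceeds $\varepsilon$. It follows that
$|\phi(w)-\phi(w^*)|\ge\varepsilon|w-w^*|$ for all $w$ near $w^*$. If $u$ is
close enough to $u^*$, then $(u,z)\in\mathcal N'$, and by continuity of $W$ and
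\eqref{eq:phi},
\[
\varepsilon|W(u,z)-w^*|\le\bigl|\phi(W(u,z))-z_{\le N}\bigr|
\le\Lambda_1\rho(u,z).
\]
Applying \eqref{eq:reduction} to $(u^*,z)$ and $(u,z)$ gives
\[
\|u-u^*\|_{L^2}\le\Lambda\Bigl(\frac{\Lambda_1}\varepsilon+1\Bigr)\rho(u,z)
=\Bigl(\frac s2+\Lambda\Bigr)\rho(u,z)\le s\,\rho(u,z).
\]
Hence the section of $\mathcal B_s$ at the given $z_{>N}$ is contained in
$\phi(E)$. The bound \eqref{eq:area} does not depend on $z_{>N}$, and the proof
is complete.
\end{proof}

\subsection{Convergence rates}

\begin{theorem}[Geometric convergence of ensemble mirror descent]\label{thm:main}
Suppose Assumptions~\ref{ass:general}, \ref{ass:family} and~\ref{ass:legendre}
hold. There is a constant $K_1>0$ such that the following statements hold for
$\PP$-almost every $z$.
\begin{enumerate}
\item The stationary set $\mathcal S_z$ is finite, and $J_z^\tau$ has a unique
minimizer $u^\star$.
\item For every $\lambda\ge L$ and every $u^{(0)}\in\U$, mirror descent converges
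to some $u^\infty\in\mathcal S_z$, and
\begin{equation}\label{eq:main-rate}
\|u^{(k)}-u^\infty\|_{L^2}^2+\bigl|J_z^\tau[u^{(k)}]-J_z^\tau[u^\infty]\bigr|
=O(q^k),\qquad
q:=\Bigl(1+\frac1{K_1\lambda M(z)^2}\Bigr)^{-1}<1.
\end{equation}
The implied constant may depend on $z$, $\lambda$ and $u^{(0)}$.
\item There is $\Delta_z>0$ such that $u^\infty=u^\star$ whenever
$J_z^\tau[u^{(0)}]<J_z^\tau[u^\star]+\Delta_z$.
\item There is $K_z<\infty$, independent of $u^{(0)}$ and of $\lambda\ge L$, such
that
\begin{equation}\label{eq:count}
\#\bigl\{k\ge0:\dist(u^{(k)},\mathcal S_z)>\varepsilon\bigr\}
\le K_z\lambda\log\frac1\varepsilon,\qquad0<\varepsilon\le\frac12.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:existence} and Theorem~\ref{thm:error-bound}, for almost
every $z$ the minimizer is unique and $M:=M(z)$ is finite. Fix such a $z$. Write
$J=J_z^\tau$, $J_k=J[u^{(k)}]$ and $\rho_k=\rho(u^{(k)},z)$.

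(1) By \eqref{eq:error-bound}, every point of $\mathcal S_z$ is isolated in
$\mathcal S_z$. This set is compact by Lemma~\ref{lem:PS}, hence finite.

(2) We begin with an estimate on objective values. Let $u^*\in\mathcal S_z$ and
$u\in\U$. Stationarity of $u^*$ and \eqref{eq:taylor} give
$J[u]-J[u^*]\ge-K\|u-u^*\|_{L^2}^2$. For an upper bound, use \eqref{eq:taylor}
with base point $u$, together with
$\langle Q_z[u],u^*-u\rangle_{L^2}\le\rho(u,z)\|u-u^*\|_{L^2}$, which follows
from \eqref{eq:residual}. The result is
\begin{equation}\label{eq:value}
|J[u]-J[u^*]|\le\rho(u,z)\|u-u^*\|_{L^2}+K\|u-u^*\|_{L^2}^2.
\end{equation}

The sequence $J_k$ is nonincreasing and bounded. Lemma~\ref{lem:descent} then
gives $\rho_k\to0$ and $\|u^{(k+1)}-u^{(k)}\|_{L^2}\to0$. By Lemma~\ref{lem:PS},
$\dist(u^{(k)},\mathcal S_z)\to0$. Since $\mathcal S_z$ is finite and the
increments tend to zero, $u^{(k)}$ converges to a single
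$u^\infty\in\mathcal S_z$.

Put $\epsilon_k:=J_k-J[u^\infty]\ge0$. For large $k$, \eqref{eq:error-bound}
gives $\|u^{(k+1)}-u^\infty\|_{L^2}\le M\rho_{k+1}$. By \eqref{eq:value},
\eqref{eq:descent-rho} and $M\ge1$,
\[
\epsilon_{k+1}\le(M+KM^2)\rho_{k+1}^2
\le K_1\lambda M^2(\epsilon_k-\epsilon_{k+1}),
\]
with $K_1$ independent of $z$ and $\lambda$. Thus
$\epsilon_{k+1}\le q\epsilon_k$ for large $k$. For such $k$ we also have
$\|u^{(k+1)}-u^\infty\|_{L^2}^2\le M^2\rho_{k+1}^2\le K\lambda M^2\epsilon_k$.
This proves \eqref{eq:main-rate}.

(3) Let $\Delta_z$ be the minimum of $J-J[u^\star]$ over the finite set
$\mathcal S_z\setminus\{u^\star\}$, or $\infty$ if that set is empty. Then
$\Delta_z>0$, and the claim follows from $J[u^\infty]\le J_0$.

(4) In this part $K_z$ denotes constants that may also depend on $z$. We claim
that
\begin{equation}\label{eq:global-EB}
\dist(u,\mathcal S_z)\le K_z\,\rho(u,z)\qquad\text{for all }u\in\U.
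\end{equation}
Otherwise there are $u_l$ with $\dist(u_l,\mathcal S_z)>l\rho(u_l,z)$. As $\U$ is
bounded, $\rho(u_l,z)\to0$. By Lemma~\ref{lem:PS} a subsequence converges to a
point of $\mathcal S_z$, which contradicts \eqref{eq:error-bound}.

For $y\in\R$, let $d(y)$ be the distance from $y$ to the finite set
$J(\mathcal S_z)$. Suppose that $k\ge1$ and
$\dist(u^{(k)},\mathcal S_z)>\varepsilon$. Apply \eqref{eq:global-EB}, then
\eqref{eq:value} with a nearest stationary control, and then
\eqref{eq:descent-rho}. This gives
\[
\varepsilon^2+d(J_k)\le K_z\rho_k^2\le K_z\lambda(J_{k-1}-J_k).
\]
Since $d$ is $1$-Lipschitz and $\lambda\ge L$, the last expression, with a larger
$K_z$, also bounds $\varepsilon^2+d(y)$ for all $y\in[J_k,J_{k-1}]$. Hence
\[
\int_{J_k}^{J_{k-1}}\frac{\dd y}{\varepsilon^2+d(y)}\ge\frac1{K_z\lambda}.
\]
The intervals $[J_k,J_{k-1}]$ have disjoint interiors, and
\[
\int_{\inf J}^{\sup J}\frac{\dd y}{\varepsilon^2+d(y)}
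\le2\,(\#\mathcal S_z)\log\Bigl(1+\frac{\sup J-\inf J}{\varepsilon^2}\Bigr).
\]
The last two displays bound the number of such $k$. Enlarging $K_z$ to account
for $k=0$ gives \eqref{eq:count}.
\end{proof}

Comparing each iterate with one trial control forces the limit to be the global
minimizer.

\begin{corollary}[Safeguarded iteration]\label{cor:safeguard}
Under the hypotheses of Theorem~\ref{thm:main}, let $(v^{(k)})$ be a dense
sequence in $\U$. Let $u^{(k+1)}$ be the mirror step from whichever of $u^{(k)}$
and $v^{(k)}$ has the smaller objective. Then for almost every $z$, every
$\lambda\ge L$ and every $u^{(0)}$, the estimate \eqref{eq:main-rate} holds with
$u^\infty=u^\star$.
\end{corollary}

\begin{proof}
In the notation above, $J_{k+1}\le\min\{J_k,J[v^{(k)}]\}$. By density and
continuity, $J_k$ decreases to $J[u^\star]$. The inequality
$\rho_{k+1}^2\le K\lambda(J_k-J_{k+1})$ still holds. Lemma~\ref{lem:PS} and
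uniqueness of the minimizer now give $u^{(k)}\to u^\star$. The last paragraph of
the proof of Theorem~\ref{thm:main}(2) applies without change.
\end{proof}

\begin{remark}[What is quantitative]
Theorem~\ref{thm:error-bound} controls the distribution of the ratio $q$. With
probability at least $1-K_0/s$, every run has $q\le(1+1/(K_1\lambda s^2))^{-1}$.
The constants $K_0$ and $K_z$ come from compactness and are not explicit. In
Corollary~\ref{cor:safeguard} the implied constant includes the time needed to
find a good trial control, and we claim no bound on it.
\end{remark}

\section{Applications to SSM training}\label{sec:ssm}

We return to \eqref{eq:ssm}--\eqref{eq:ssm-cost} under Assumption~\ref{ass:ssm}.
The index $z$ is dropped when the initial state is fixed. The mirror step is now
the projected gradient step
\begin{equation}\label{eq:pgd}
u^{(k+1)}(t)=\operatorname{Proj}_U\bigl(u^{(k)}(t)+\lambda^{-1}Q[u^{(k)}](t)\bigr).
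\end{equation}

\subsection{Explicit thresholds and curvature of the SSM objective}

Fix constants for which, uniformly in $(t,\omega)$ and $\theta\in U$,
\begin{equation}\label{eq:bounds}
\begin{aligned}
\|A\|_{\op}&\le M_A,&\|D_\theta A\|_{\op}&\le G_A,&\|D_\theta^2A\|_{\op}&\le H_A,\\
|B|&\le M_B,&\|D_\theta B\|_{\op}&\le G_B,&\|D_\theta^2B\|_{\op}&\le H_B,\\
\|C\|_{\op}&\le M_C,&|\mathcal F[\omega](t)|&\le M_{\mathcal F},&
\|x_0\|_\infty&\le R_0.
\end{aligned}
\end{equation}
Fix also $\alpha\le M_A$ such that
\begin{equation}\label{eq:alpha}
y\cdot A(t,\omega;\theta)y\le\alpha|y|^2,\qquad y\in\R^n.
\end{equation}
The choice $\alpha=M_A$ is always possible, so \eqref{eq:alpha} is no additional
hypothesis. We call the model dissipative if $\alpha<0$. This is the case for
both examples of Section~\ref{sec:form} when the state matrices are diagonal with
entries confined to a compact subset of $(-\infty,0)$.

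Define scalar functions $X$ and $P$ by
\[
\dot X=\alpha X+M_B,\quad X(0)=R_0,\qquad
-\dot P=\alpha P+2M_C(M_CX+M_{\mathcal F}),\quad P(T)=0,
\]
and set
\[
w_0:=P\,(H_AX+H_B),\qquad w_1:=G_AP,\qquad w_2:=G_AX+G_B.
\]
For scalar $a\in L^2(0,T)$ let
\[
(Va)(t):=\int_0^te^{\alpha(t-s)}w_2(s)a(s)\,\dd s,\qquad
\mathcal E(a):=\int_0^T\bigl(w_0a^2+2w_1a\,Va\bigr)\,\dd t.
\]
The two thresholds and the smoothness constant are
\begin{equation}\label{eq:thresholds}
\kL:=\max_{[0,T]}w_0,\qquad
\kappa_\star:=\sup_{\|a\|_{L^2}=1}\mathcal E(a),\qquad
L_\star:=\tau+\kappa_\star+2M_C^2\|V\|_{\op}^2.
\end{equation}
Testing with $a\ge0$ concentrated near a maximum point of $w_0$ shows that
$\kL\le\kappa_\star$.

\begin{proposition}[Two-sided curvature]\label{prop:curvature}
Under Assumption~\ref{ass:ssm} and \eqref{eq:bounds}--\eqref{eq:alpha}, one has
$|x^u(t,\omega)|\le X(t)$ and $|p^u(t,\omega)|\le P(t)$. For all $u,v\in\U$,
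\begin{equation}\label{eq:ssm-curvature}
\frac{\tau-\kappa_\star}2\|v-u\|_{L^2}^2\le\mathcal R[v\mid u]
\le\frac{L_\star}2\|v-u\|_{L^2}^2.
\end{equation}
\end{proposition}

\begin{proof}
We suppress the arguments $(t,\omega)$. By \eqref{eq:alpha}, for any control the
transition matrix of $\dot y=Ay$ from time $s$ to time $t\ge s$ has norm at most
$e^{\alpha(t-s)}$. The adjoint equation is
\[
\dot p^u=-A(u)^\top p^u+2C^\top(Cx^u-\mathcal F),\qquad p^u(T)=0.
\]
Variation of constants gives $|x^u|\le X$ and then $|p^u|\le P$.

Let $\delta u=v-u$, $\delta x=x^v-x^u$ and $a=|\delta u|$. Then
\[
\tfrac{\dd}{\dd t}\delta x=A(v)\delta x+b(x^u,v)-b(x^u,u),\qquad\delta x(0)=0.
\]
Since $|b(x^u,v)-b(x^u,u)|\le w_2a$, we get $|\delta x|\le Va$. Put
\[
\Theta:=\bigl(A(v)-A(u)\bigr)\delta x
+b(x^u,v)-b(x^u,u)-D_\theta b(x^u,u)[\delta u].
\]
The two differential equations give
\[
\tfrac{\dd}{\dd t}(p^u\cdot\delta x)
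=2(Cx^u-\mathcal F)\cdot C\delta x+p^u\cdot D_\theta b(x^u,u)[\delta u]
+p^u\cdot\Theta.
\]
The left-hand side integrates to zero over $[0,T]$. Expanding the squares in
\eqref{eq:ssm-cost} and using the definition of $Q$, we arrive at
\begin{equation}\label{eq:identity}
\mathcal R[v\mid u]=\frac\tau2\|\delta u\|_{L^2}^2
+\int_0^T\E|C\delta x|^2\,\dd t-\int_0^T\E[p^u\cdot\Theta]\,\dd t.
\end{equation}
By Taylor's formula, $|p^u\cdot\Theta|\le w_1a\,Va+\frac12w_0a^2$. The last
integral in \eqref{eq:identity} is therefore at most
$\frac12\mathcal E(a)\le\frac12\kappa_\star\|\delta u\|_{L^2}^2$ in absolute
value. The middle term lies between $0$ and
$M_C^2\|V\|_{\op}^2\|\delta u\|_{L^2}^2$. This proves \eqref{eq:ssm-curvature}.
\end{proof}

For comparison, the threshold in \cite[Section 5.1]{FL} is
$\kss=\max\{W_0,W_1,W_2\}(1+C_x+C_p)$, where
\begin{gather*}
M_X=(R_0+TM_B)e^{M_AT},\qquad M_P=2TM_C(M_CM_X+M_{\mathcal F})e^{M_AT},\\
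W_0=M_P(H_AM_X+H_B),\qquad W_1=G_AM_P,\qquad W_2=G_AM_X+G_B,\\
C_x=Te^{M_AT}W_2,\qquad C_p=Te^{M_AT}(W_1+2M_C^2C_x).
\end{gather*}
When the constants in \eqref{eq:bounds} are positive, $\kss$ is of order
$T^6e^{6M_AT}$ as $T\to\infty$.

\begin{lemma}[Size of the thresholds]\label{lem:size}
The constants in \eqref{eq:thresholds} satisfy the following estimates.
\begin{enumerate}
\item $\kappa_\star\le L_\star-\tau\le\kss-M_C^2C_x^2$.
\item If $\alpha>0$, then $\kappa_\star=O(Te^{2\alpha T})$ as $T\to\infty$.
\item If $\alpha=-\gamma<0$, put $\bar X:=\max\{R_0,M_B/\gamma\}$ and
$\bar P:=2M_C(M_C\bar X+M_{\mathcal F})/\gamma$. Then for every $T$,
\[
\|V\|_{\op}\le\frac{G_A\bar X+G_B}\gamma,\qquad
\kappa_\star\le\bar P\Bigl(H_A\bar X+H_B+\frac{2G_A(G_A\bar X+G_B)}\gamma\Bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In all cases $\kappa_\star\le\|w_0\|_\infty+2\|w_1V\|_{\op}$.

(1) Since $X\le M_X$ and $P\le M_P$, we have $w_i\le W_i$. The Hilbert--Schmidt
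norm of $V$ is then at most $C_x/\sqrt2$, so
$L_\star-\tau\le W_0+\sqrt2W_1C_x+M_C^2C_x^2$. On the other hand,
\[
\kss\ge W_0+W_1C_x+W_2C_p=W_0+2W_1C_x+2M_C^2C_x^2.
\]

(2) Here $X(t)=O(e^{\alpha t})$ and $P(t)=O(e^{\alpha(2T-t)})$. Hence $w_0$ and
the kernel $w_1(t)e^{\alpha(t-s)}w_2(s)$ of $w_1V$ are both $O(e^{2\alpha T})$.

(3) Here $X\le\bar X$ and $P\le\bar P$, and Young's convolution inequality bounds
$\|V\|_{\op}$.
\end{proof}

\subsection{Projected-gradient convergence above each threshold}

\begin{theorem}[Convergence for the SSM objective]\label{thm:ssm}
Suppose Assumption~\ref{ass:ssm} and \eqref{eq:bounds}--\eqref{eq:alpha} hold.
Let $u^{(k)}$ be generated by \eqref{eq:pgd} with $\lambda>0$ and
$\lambda\ge L_\star$.
\begin{enumerate}
\item If $\tau\ge\kappa_\star$, then a minimizer $u^\star$ exists, and
\[
J^\tau[u^{(k)}]-J^\tau[u^\star]\le\frac\lambda{2k}\|u^{(0)}-u^\star\|_{L^2}^2,
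\qquad k\ge1.
\]
\item If $\tau>\kappa_\star$, then $u^\star$ is unique, and for $k\ge1$,
\[
\|u^{(k)}-u^\star\|_{L^2}^2
+\frac2\lambda\bigl(J^\tau[u^{(k)}]-J^\tau[u^\star]\bigr)
\le\Bigl(1-\frac{\tau-\kappa_\star}\lambda\Bigr)^k\|u^{(0)}-u^\star\|_{L^2}^2.
\]
\item Let $\tau>\kL$, and let $(x_0^z)$ be a family as in
Assumption~\ref{ass:family} with $\sup_z\|x_0^z\|_\infty\le R_0$. Then a
minimizer exists for every $z$. For almost every $z$, all conclusions of
Theorem~\ref{thm:main} and Corollary~\ref{cor:safeguard} hold with $L=L_\star$.
If $A$ and $B$ are affine in $\theta$, this applies to every $\tau>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given Proposition~\ref{prop:curvature}, parts (1) and (2) follow by the standard
argument of \cite{LFN,FL}. For $\tau\ge\kappa_\star$, the lower bound in
\eqref{eq:ssm-curvature} makes $J^\tau$ convex, and strictly convex if
$\tau>\kappa_\star$. Being continuous, it attains its minimum on the weakly
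compact set $\U$. The iterate $u^{(k+1)}$ minimizes over $\U$ the
$\lambda$-strongly convex function
\[
m_k(v):=J^\tau[u^{(k)}]-\langle Q[u^{(k)}],v-u^{(k)}\rangle_{L^2}
+\frac\lambda2\|v-u^{(k)}\|_{L^2}^2.
\]
Using both sides of \eqref{eq:ssm-curvature}, we find
\begin{align*}
J^\tau[u^{(k+1)}]+\frac\lambda2\|u^{(k+1)}-u^\star\|_{L^2}^2
&\le m_k(u^{(k+1)})+\frac\lambda2\|u^{(k+1)}-u^\star\|_{L^2}^2\le m_k(u^\star)\\
&\le J^\tau[u^\star]
+\frac{\lambda-(\tau-\kappa_\star)}2\|u^{(k)}-u^\star\|_{L^2}^2.
\end{align*}
Summing over $k$ and using monotonicity of $J^\tau[u^{(k)}]$ gives (1). Iterating
gives (2).

For (3), the bounds $|x|\le X$ and $|p|\le P$ show that the Hessian of
$\theta\mapsto p\cdot b(t,x,\theta,\omega)$ has norm at most $w_0(t)$. Since $f$
does not depend on $\theta$, Assumption~\ref{ass:legendre} holds with
$\sigma=\tau-\kL$. By \eqref{eq:ssm-curvature} we may take $L=L_\star$. The
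results of Section~\ref{sec:convergence} now apply. For affine coefficients one
may take $H_A=H_B=0$, and then $\kL=0$.
\end{proof}

\begin{remark}[Comparison with the theorem of Feng and Lu]
By Lemma~\ref{lem:size}(1), parts (1) and (2) cover every pair $(\tau,\lambda)$
for which \cite[Theorem 5.1]{FL} gives a rate. If $M_CC_x=0$, the data-fitting
term does not depend on $u$. In all other cases $\kappa_\star<\kss$. At the value
$\tau=\kss$, where \cite{FL} obtains $O(1/k)$, the minimizer is therefore unique
and convergence is geometric. For dissipative models, Lemma~\ref{lem:size}(3)
allows $\tau$, the stepsize and the contraction factor in part (2) to be chosen
independently of $T$. Finally, $\kL$ is continuous in $R_0$. If $\tau>\kL$, part
(3) thus applies to all sufficiently small families centered at any $x_0$ with
$\|x_0\|_\infty\le R_0$.
\end{remark}

\subsection{Sharpness}

We first show that neither threshold can be replaced by a smaller function of the
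structural bounds.

\begin{proposition}[Optimality of the thresholds]\label{prop:sharp}
Fix $T$ and the constants in \eqref{eq:bounds}--\eqref{eq:alpha}, with
$M_A,M_B,G_A,G_B>0$ and $-M_A<\alpha\le M_A$.
\begin{enumerate}
\item If $0\le\tau<\kappa_\star$, there is an SSM obeying these bounds for which
$u=0$ is a nonoptimal fixed point of \eqref{eq:pgd} and $J^\tau$ does not have a
unique minimizer.
\item If $0\le\tau<\kL$ and $R_0>0$, there is an SSM with a single input, obeying
these bounds, for which the same is true for every $x_0$ in a nonempty open
subset of $\{|x_0|<R_0\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose numbers
\[
-M_A<\hat\alpha<\alpha,\quad0\le\hat M_B<M_B,\quad0\le\hat G_A<G_A,\quad
0\le\hat G_B<G_B,\quad0\le\hat R_0\le R_0.
\]
A hat on $X,P,w_i,V$ or $\mathcal E$ means that it is computed from these
numbers. Take a single input, $n=2$, $U=[-\eta,\eta]$, and
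\begin{gather*}
A(\theta)=\begin{pmatrix}
\hat\alpha-\frac12H_A\theta^2&-\hat G_A\theta\\[2pt]
\hat G_A\theta&\hat\alpha-\frac12H_A\theta^2\end{pmatrix},\qquad
B(\theta)=\begin{pmatrix}\hat M_B-\frac12H_B\theta^2\\[2pt]
\hat G_B\theta\end{pmatrix},\\
C=(M_C,0),\qquad\mathcal F\equiv-M_{\mathcal F},\qquad x_0=(\hat R_0,0)^\top.
\end{gather*}
The second derivatives of $A$ and $B$ have norms exactly $H_A$ and $H_B$. The
other bounds on $A$ and $B$ are strict at $\theta=0$. Hence
\eqref{eq:bounds}--\eqref{eq:alpha} hold for small $\eta>0$. Replacing $u$ by
$-u$ only changes the sign of the second state coordinate, so
$J^\tau[-u]=J^\tau[u]$.

For $u=0$ the state is $(\hat X,0)^\top$, the adjoint is $(-\hat P,0)^\top$, and
$D_\theta b=(0,\hat w_2)^\top$. Thus $Q[0]=0$, and $0$ is a fixed point of
\eqref{eq:pgd}. Let $a$ be bounded and take $v=sa$ with $s$ small. In the
notation of the proof of Proposition~\ref{prop:curvature}, uniformly in $t$,
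\[
\delta x=s\,(0,\hat Va)^\top+O(s^2),\qquad
\Theta=-s^2\bigl(\hat G_Aa\,\hat Va+\tfrac12(H_A\hat X+H_B)a^2,\ 0\bigr)^\top
+O(s^3).
\]
In particular $|C\delta x|^2=O(s^4)$, and \eqref{eq:identity} becomes
\begin{equation}\label{eq:expansion}
J^\tau[sa]-J^\tau[0]
=\frac{s^2}2\bigl(\tau\|a\|_{L^2}^2-\hat{\mathcal E}(a)\bigr)+O(s^3).
\end{equation}

(1) By density, some bounded $a$ satisfies $\mathcal E(a)>\tau\|a\|_{L^2}^2$. The
same holds for $\hat{\mathcal E}(a)$ once the hatted numbers are close to the
original ones. By \eqref{eq:expansion}, $0$ is not a minimizer. A unique
minimizer of an even functional would have to be $0$, so $J^\tau$ has no unique
minimizer.

(2) Choose a bounded $a$ with $\int_0^Tw_0a^2\,\dd t>\tau\|a\|_{L^2}^2$, and take
$\hat G_A=\hat G_B=0$. Then
$\hat{\mathcal E}(a)=\int_0^T\hat w_0a^2\,\dd t$. Fix $\hat\alpha$ and
$\hat M_B$ close to $\alpha$ and $M_B$. The argument of (1) then applies for all
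$\hat R_0$ in an interval with right endpoint $R_0$. The second state coordinate
is now decoupled and unobserved, so its initial value does not affect $J^\tau$.
This gives the required open set.
\end{proof}

The last proposition shows that both qualifications in Theorem~\ref{thm:main} are
needed, already for SSMs with affine coefficients.

\begin{proposition}[Exceptional states and nonoptimal limits]\label{prop:caveats}
Let $\tau>0$. For each statement below there is an SSM, with a single input and
coefficients affine in $\theta$, for which it holds for all $\lambda\ge L_\star$.
\begin{enumerate}
\item For $x_0=0$, some run of \eqref{eq:pgd} converges to the minimizer with
$\|u^{(k)}-u^\star\|_{L^2}^2\sim\lambda/(2k)$.
\item For every $x_0$ in a nonempty open set, all initializations in a nonempty
open subset of $\U$ lead to a nonoptimal limit.
\end{enumerate}
\end{proposition}

\begin{proof}
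Let $T=2$. Choose $\beta\in C([0,2])$ vanishing on $[1,2]$ and
$\psi\in C^1([0,2])$ vanishing on $[0,1]$, with
$\|\beta\|_{L^2}=\|\psi\|_{L^2}=1$ and $\int_0^2\psi\,\dd t=0$. Let
$U=[-2\|\beta\|_\infty,2\|\beta\|_\infty]$ and $y\in\R$, and consider
\[
\dot x_1=\beta u,\qquad\dot x_2=\beta ux_1,\qquad\dot x_3=\dot\psi\,x_2,\qquad
Cx=x_3,\qquad\mathcal F=y\psi.
\]
Write $x_0=c=(c_1,c_2,c_3)$ and $s=\langle\beta,u\rangle_{L^2}$. On $[1,2]$ the
coordinate $x_2$ equals $c_2+c_1s+s^2/2$. Hence
$x_3=c_3+(c_2+c_1s+s^2/2)\psi$, and
\[
J^\tau[u]=2c_3^2+\varphi_c(s)+\frac\tau2\|u-s\beta\|_{L^2}^2,\qquad
\varphi_c(s):=\Bigl(\frac{s^2}2+c_1s+c_2-y\Bigr)^2+\frac\tau2s^2.
\]

(1) Take $y=\tau/2$, so that $\varphi_0(s)=s^4/4+y^2$ and $u^\star=0$. Start from
$s_0\beta$ with $0<s_0<\min\{1,\sqrt\lambda\}$. The iterates are $s_k\beta$ with
$s_{k+1}=s_k-s_k^3/\lambda$. Thus $s_k\downarrow0$ and
$s_{k+1}^{-2}-s_k^{-2}\to2/\lambda$, which gives $s_k^2\sim\lambda/(2k)$.

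(2) Take $y=(\tau+1)/2$, so that $\varphi_0(s)=s^4/4-s^2/2+y^2$. For small $c$,
the implicit function theorem gives nondegenerate local minimizers $s_\pm(c)$ of
$\varphi_c$ near $\pm1$. The difference $\varphi_c(s_-(c))-\varphi_c(s_+(c))$
vanishes at $c=0$, where its derivative in $c_1$ is $2\tau$. It is therefore
positive on a nonempty open set of $c$. For these $c$, the control
$u_-:=s_-(c)\beta$ has zero gradient and is not optimal. The Hessian of $J^\tau$
at $u_-$ has spectrum $\{\varphi_c''(s_-(c)),\tau\}$, which lies in $(0,\lambda]$
by \eqref{eq:ssm-curvature}. The gradient step is thus a contraction on a ball
around $u_-$. Since the projection is nonexpansive, every run started in this
ball converges to $u_-$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:stability}}\label{app:stability}

\begin{proof}
On the bounded region of Lemma~\ref{lem:FL}, the state and adjoint equations
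give, for each $\omega$,
\begin{align*}
|\delta x(t)|&\le|\delta x_0|+K\int_0^t\bigl(|\delta x|+|\delta u|\bigr)\,\dd s,\\
|\delta p(t)|&\le K|\delta x(T)|
+K\int_t^T\bigl(|\delta p|+|\delta x|+|\delta u|\bigr)\,\dd s.
\end{align*}
Applying Gronwall's inequality to the first line and then to the second proves
\eqref{eq:stab}. The estimate \eqref{eq:stab-JQ} follows from \eqref{eq:stab},
\eqref{eq:H-lip}, and the Lipschitz continuity of $f$, $g$ and $h$ on this
region.

Now keep $u$ fixed and replace $z_j$ by $z_j+s$. Let $y$ solve
$\dot y=D_xb(t,x^{u,z},u,\omega)y$ with $y(0,\omega)=e_j(\omega)$. By
\eqref{eq:stab}, $\delta x=O(s)$ uniformly in $(t,\omega)$. Taylor's formula and
Gronwall's inequality then give $\delta x=sy+O(s^2)$, again uniformly. Hence
\[
\partial_{z_j}J_z^\tau[u]
=\E\Bigl[\int_0^T\nabla_xf\cdot y\,\dd t+\nabla_xg\cdot y(T)\Bigr].
\]
By \eqref{eq:adjoint}, $\frac{\dd}{\dd t}(p^{u,z}\cdot y)=\nabla_xf\cdot y$ and
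$p^{u,z}(T)=-\nabla_xg$. The expression in brackets therefore equals
$-p^{u,z}(0)\cdot e_j$.
\end{proof}

\section{Proof of Lemma~\ref{lem:terminal}}\label{app:terminal}

\begin{proof}
Let $(u_k,z_k)$ be a sequence in $\U\times Z$. We use the sequential compactness
of relaxed controls \cite[Chapter IV]{Warga}. It provides a subsequence and a
measurable family $(\nu_t)$ of probability measures on $U$ such that
\begin{equation}\label{eq:young}
\int_0^T\varphi(t,u_k(t))\,\dd t\longrightarrow
\int_0^T\!\!\int_U\varphi(t,\theta)\,\nu_t(\dd\theta)\,\dd t
\end{equation}
for every bounded $\varphi$ that is measurable in $t$ and continuous in $\theta$.
We may also assume that $z_k\to z$.

Fix $\omega$. The averaged drift
$\hat b(t,x):=\int_Ub(t,x,\theta,\omega)\,\nu_t(\dd\theta)$ has the same growth
and local Lipschitz bounds as $b$. So the equation
$\frac{\dd}{\dd t}\hat x=\hat b(t,\hat x)$ with $\hat x(0)=x_0^z(\omega)$ has a
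bounded solution on $[0,T]$. By \eqref{eq:young}, the functions
\[
\zeta_k(t):=\int_0^t\bigl(b(s,\hat x(s),u_k(s),\omega)-\hat b(s,\hat x(s))\bigr)\,\dd s
\]
tend to zero for each $t$. They are equi-Lipschitz, so the convergence is
uniform. Gronwall's inequality gives
\[
|x^{u_k,z_k}(T,\omega)-\hat x(T)|
\le K\bigl(\|x_0^{z_k}-x_0^z\|_\infty+\|\zeta_k\|_\infty\bigr)\longrightarrow0.
\]
The subsequence was chosen independently of $\omega$. Thus $x^{u_k,z_k}(T)$
converges pointwise on $\Omega$. It is uniformly bounded, so it also converges in
$L^2(\Omega;\R^n)$.
\end{proof}

\end{document}
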